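\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\newcommand{\Prb}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\R}{\mathbb R}
\newcommand{\cW}{\mathcal W}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\bth}{\bm\theta}
\newcommand{\tr}{^{\mathrm T}}
\newcommand{\Gmax}{G_{\max}}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{\textbf{Selecting the Number of Longitudinal Treatment-Effect
Subgroups at the Parametric Detection Limit}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A treatment may act differently in a small fraction of patients, and a
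longitudinal analysis should find such a subgroup whenever the data allow.
Zhang, Li and Jiang (2026) give a selection consistency theorem for the number
of subgroups in a semiparametric mixture of experts. It concerns a fixed
population and assumes a logit gate, smoothness of order at least two, and a
known upper bound on the subgroup number. For the same longitudinal model, we
construct a selector with a finite-sample guarantee that is optimal in the
subgroup size. It overestimates with probability at most $\alpha$. It
underestimates with probability at most $\alpha$ once the subgroups are
separated and their prevalences exceed a constant multiple of
$\{\log(4/\alpha)/n\}^{1/2}$. No method improves this order, even when all
coefficient and covariance functions are known. The result holds for arbitrary
membership probabilities, covariance functions of any rank, and every positive
H\"older exponent, with no upper bound on the subgroup number. For a fixed
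population, identifiability of that number is enough for almost sure
consistency. A linear-time variant detects prevalences of order
$n^{-1/2+\varepsilon}$.
\end{abstract}

\section{Introduction}

The patients who respond unusually to a treatment are often a small minority.
A method for discovering subgroups should therefore be judged partly by how
small a subgroup it can find with $n$ subjects. Consistency for a fixed
population does not answer this question, because every subgroup of a fixed
population is eventually large.

Longitudinal data make the question harder. Each subgroup has unknown effect
trajectories and an unknown covariance function. Under H\"older smoothness
$r$, even a single trajectory cannot be estimated faster than
$n^{-r/(2r+1)}$. Errors made in fitting the large subgroups can thus greatly
exceed the trace left by a small one.

Earlier work on the order of a mixture is of two kinds. The first proves
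consistency at a fixed distribution. It includes information criteria
\citep{keribin,gvh,nguyen}, penalties on weights or on distances between
components \citep{hpz,manole}, and recent criteria for parametric mixtures of
experts \citep{mendes} and class-specific index regressions \citep{teng}. The
second gives finite-sample guarantees. \citet{kwon} estimate an operator rank
when measurements are independent given the component, which subject-level
random effects rule out. The closest result of this kind is due to
\citet{gn}. For Gaussian location mixtures with known covariance, they show
that the optimal error exponent is proportional to $np_{\min}^2$, where
$p_{\min}$ is the smallest weight, and they find its dependence on the
separation and the order. Their components are finite-dimensional and their
weights are constant. For mixtures of nonparametric regressions,
\citet{hlw} and \citet{aragam} develop estimation theory at a given order.

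The model studied here is that of \citet{zlj}. Their Theorem~1 states that a
spline likelihood with a logarithmic penalty on the weights selects the true
number $G_0$ with probability tending to one. The population is fixed, the
gate is multinomial logit, $r\geq2$, the working covariance rank has
restricted growth, and a bound $\Gmax\geq G_0$ is known. To our knowledge,
neither that theorem nor the other work above determines the smallest
detectable subgroup when the experts are nonparametric.

We show that the answer is $n^{-1/2}$, as it would be if all the functions
were known. Using a new selector, we strengthen the selection theorem of
\citet{zlj} in three ways. First, the conclusion is nonasymptotic and uniform,
and its dependence on the prevalence, the sample size and the error
probability is optimal. Second, membership probabilities are arbitrary. They
may depend nonlinearly on covariates and on the visit schedule. Third, any
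$r>0$ and any covariance rank are allowed, and $\Gmax$ is not needed. In
particular, the limit is attained when the trajectories can only be estimated
much more slowly than $n^{-1/4}$.

Several ingredients are borrowed. Reporting the simplest model compatible with
the data follows \citet{donoho}, and checking compatibility at all scales
follows \citet{dk}. Products of differential operators were used to remove
Gaussian components by \citet{lm}; see also \citet{agg} for Stein operators of
Gaussian scale mixtures. Combining sample splitting with moments that are
insensitive to a nuisance estimate to high order is the idea of
\citet{mackey}, and grouping atoms by scale is as in \citet{hk}. The remaining
difficulty is that the nuisance subgroups may themselves be rare, may coincide,
and may be common in one part of the design space and rare in another. Our main
technical step handles this by refitting on fresh data. We prove that each
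refit locates one more subgroup, in order of local size, in all regions and at
all scales simultaneously. After $G_0$ refits only an error of order
$n^{-1/2}$ is left.

Section~\ref{sec:model} describes the model and the selector.
Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc}
discusses their scope. All proofs are in the Appendix.

\section{Model and estimation}\label{sec:model}

Subject $i$ has a response vector $\bm Y_i\in\R^{n_i}$ recorded at times
$t_{ij}\in[0,1]$, covariates $\bm X_{ij}\in\R^d$, a treatment indicator $D_i$,
and pretreatment covariates $\bm Z_i\in\R^q$. In subgroup
$g\in\{1,\ldots,G_0\}$,
\[
Y_i(t_{ij})=\bm X_{ij}\tr\{\bm\beta_{g1}(t_{ij})+D_i\bm\beta_{g2}(t_{ij})\}
+e_{ig}(t_{ij})+\epsilon_{igj}.
\]
Here $e_{ig}$ is a centered Gaussian process with covariance function
$\Sigma_g$. The errors $\epsilon_{igj}\sim N(0,\sigma_g^2)$ are independent of
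one another and of $e_{ig}$.

Write $\theta_g=(\bm\beta_{g1},\bm\beta_{g2},\Sigma_g,\sigma_g^2)$, and call
$W_i=(\bm X_{ij},D_i\bm X_{ij},t_{ij})_{j\leq n_i}$ the design of subject $i$.
At a design $w=(\bm x_j,\bm x_j',t_j)_{j\leq m}$, let
$\theta_g(w)=(\bm\mu,\bm V)$ be the mean vector and covariance matrix,
\[
\mu_j=\bm x_j\tr\bm\beta_{g1}(t_j)+(\bm x_j')\tr\bm\beta_{g2}(t_j),
\qquad V_{jk}=\Sigma_g(t_j,t_k)+\sigma_g^2\I(j=k).
\]
Unless stated otherwise, we condition on all $(W_i,\bm Z_i)$. Then
\begin{equation}\label{eq:mix}
\bm Y_i\sim\sum_{g=1}^{G_0}\pi_{ig}\,N\{\theta_g(W_i)\},\qquad i=1,\ldots,n,
\end{equation}
for probability vectors $(\pi_{ig})_g$. The logit gate of \citet{zlj} is the
special case $\pi_{ig}\propto\omega_g\exp(\bm Z_i\tr\bm\eta_g)$, with
$(\omega_g)_g$ in the simplex.

Throughout, $\|\cdot\|$ is the largest absolute entry. For $r\in(0,1]$ and an
integer $L\geq1$, let $\Theta=\Theta(r,L)$ consist of the parameters for which
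$L^{-1}\leq\sigma^2\leq L$ and for which the covariance function and every
coefficient function satisfy $|f|\leq L$ and $|f(x)-f(x')|\leq L\|x-x'\|^r$.
This set is compact in the supremum norm. The selector uses the subjects in
$I=\{i:W_i\in\cW\}$, where
\[
\cW=\bigcup_{m=1}^L\bigl([-L,L]^{2d}\times[0,1]\bigr)^m .
\]
Each of these $L$ boxes has dimension at most $p=L(2d+1)$. A \emph{model of
order $G$} is a list $\bth'=(\theta_1',\ldots,\theta_G')\in\Theta^G$ together
with a probability vector $(\pi'_{ig})_{g\leq G}$ for each subject. We write
$\dist\{x,\bth'(w)\}=\min_g\|x-\theta_g'(w)\|$.

\subsection{Moment checks}

Assign each subject independently to fold $s\in\{1,2,\ldots\}$ with
probability $2^{-s}$, and let $I_s$ be the subjects of $I$ in fold $s$. For
$j\geq0$, cut every coordinate range of every box of $\cW$ into $2^j$ equal
intervals. This gives nested partitions, whose members we call \emph{cells of
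side $h=2^{-j}$}. Put $f_l(y)=y^le^{-y^2/2}$ for integers $l\geq0$.

Fix an order $G$, a fold $s$ and a \emph{pilot} $\bar\bth\in\Theta^G$. The test
functions are
\begin{equation}\label{eq:psi}
\psi(\bm y,w)=\I(w\in B)\,\bar\bth(w)^{\bm\gamma}\,f_l(\bm a\tr\bm y).
\end{equation}
Here $B$ is a cell with $m$ visits, $\bm a\in\mathbb Z^m$, and
$\bar\bth(w)^{\bm\gamma}$ is the monomial with exponent vector $\bm\gamma$ in
the entries of $\bar\theta_1(w),\ldots,\bar\theta_G(w)$. Label $\psi$ by the
integer string $\iota=(G,s,m,j,\bm b,\bm a,l,\bm\gamma)$, where $\bm b$ has
entries in $\{0,\ldots,2^j-1\}$ and gives the position of $B$. Set
$\ell(\iota)=3\sum_k\log(2+|\iota_k|)$. Since
$\sum_{z\in\mathbb Z}(2+|z|)^{-3}<1/2$, summing over all nonempty integer
strings gives
\begin{equation}\label{eq:kraft}
\sum_\iota e^{-\ell(\iota)}\leq1 .
\end{equation}
A model of any order \emph{passes the checks at level $\alpha\in(0,1)$} if, for
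every such $\psi$,
\begin{equation}\label{eq:check}
\Bigl|\frac1n\sum_{i\in I_s}\{\psi(\bm Y_i,W_i)-\E_i'\psi\}\Bigr|
<(1+\|\psi\|_\infty)\Bigl[\frac{2\{\ell(\iota)+\log(4/\alpha)\}}n\Bigr]^{1/2},
\end{equation}
where $\E_i'\psi$ is the mean of $\psi(\cdot,W_i)$ under the law that the model
assigns to subject $i$.

\subsection{Estimation algorithm}

For $G=1,2,\ldots$, proceed as follows.
\begin{enumerate}
\item Start from a fixed $\widehat\bth^{(G,0)}\in\Theta^G$.
\item In round $s=1,2,\ldots$, use $\widehat\bth^{(G,s-1)}$ as the pilot and
look for a model of order $G$ that passes the checks on fold $s$ at level
$\alpha$.
\item If there is none, reject $G$. Otherwise let $\widehat\bth^{(G,s)}$ be the
parameter list of one such model and go to the next round.
\end{enumerate}
The selector $\widehat G$ is the smallest order that is never rejected, with
$\min\emptyset=\infty$.

No rejection can occur after the last nonempty fold. Checks with
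$\ell(\iota)\geq2n$ hold automatically, so each round involves finitely many
strict inequalities and the passing models form an open set. We take the first
passing model in a fixed countable dense set, which makes the procedure
measurable.

\subsection{Tuning-parameter selection}

The inputs are the level $\alpha$ and the class constants $(r,L)$. The
tolerance in \eqref{eq:check} is explicit. No spline dimension, covariance
rank, penalty or separation level has to be chosen.
Corollary~\ref{cor:adapt} removes the need to know $(r,L)$ at an arbitrarily
slowly growing cost.

\subsection{A linear-time variant}\label{sec:fast}

For $\xi=(\mu,v)$, let $S_\xi f(y)=(y-\mu)f(y)-vf'(y)$ be the Stein operator of
$N(\mu,v)$. With $f_{-1}=0$,
\begin{equation}\label{eq:rec}
S_\xi f_l=(1+v)f_{l+1}-\mu f_l-vlf_{l-1}.
\end{equation}
Given an integer $k\geq1$ and \emph{nodes} $\xi_1,\ldots,\xi_J$, define
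\[
\cS_{\xi_1,\ldots,\xi_J}=S_{\xi_1}^{2k}S_{\xi_2}^{4k}\cdots S_{\xi_J}^{2^Jk}.
\]

Suppose that a bound $\Gmax$ is available, and fix $\varepsilon\in(0,1/2)$. Set
$\kappa=\varepsilon/(2p+2\Gmax)$, $k=\lceil1/(2r\kappa)\rceil$ and
$N_*=2k\,4^{\Gmax}$. Use the cells of side $h\in(n^{-\kappa}/2,n^{-\kappa}]$
and the directions $\bm a\in\{1,\ldots,4\Gmax^2+1\}^m$. Place a grid of mesh
$h^r$ on a fixed compact rectangle in $\R\times(0,\infty)$ containing all
values of $(\bm a\tr\bm\mu,\bm a\tr\bm V\bm a)$ allowed by $\Theta$ and $\cW$.
Accept $G$ if, for every such $B$ and $\bm a$, some grid points
$\xi_1,\ldots,\xi_G$ satisfy
\begin{equation}\label{eq:fast}
\max_{l\leq2N_*}\Bigl|\frac1n\sum_{i:W_i\in B}
(\cS_{\xi_1,\ldots,\xi_G}f_l)(\bm a\tr\bm Y_i)\Bigr|\leq\frac{\log n}{\sqrt n}.
\end{equation}
Let $\widetilde G$ be the smallest accepted $G\leq\Gmax$, or $\Gmax$ if there
is none.

\section{Finite-sample and asymptotic properties}\label{sec:theory}

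For $G_0\geq2$ and $\delta>0$, define
\[
\Omega_n(\delta)=\inf_{\bth'\in\Theta^{G_0-1}}\frac1n\sum_{i\in I}
\sum_{g=1}^{G_0}\pi_{ig}\,
\I\bigl[\dist\{\theta_g(W_i),\bth'(W_i)\}\geq\delta\bigr].
\]
This is the expected fraction of subjects that any $G_0-1$ subgroups must
misdescribe by at least $\delta$. A point can be closer than $\delta$ to at
most one member of a $2\delta$-separated set. Hence
\begin{equation}\label{eq:omega}
\Omega_n(\delta)\geq\underline\Omega_n(\delta):=\frac1n\sum_{i\in I}
\Bigl(\min_g\pi_{ig}\Bigr)\,
\I\Bigl\{\min_{g\neq g'}\|\theta_g(W_i)-\theta_{g'}(W_i)\|\geq2\delta\Bigr\}.
\end{equation}
For constant weights, $\underline\Omega_n(\delta)$ is the smallest prevalence
times the fraction of subjects whose designs lie in $\cW$ and separate the
subgroups. We use two conditions.

\begin{itemize}[leftmargin=3em]
\item[(A1)] The responses are independent with laws \eqref{eq:mix}.
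\item[(A2)] The parameters $\theta_1,\ldots,\theta_{G_0}$ belong to
$\Theta(r,L)$.
\end{itemize}

Condition (A1) does not restrict the designs or the membership probabilities,
and all parameters may change with $n$. Condition (A2) holds with $r=1$ and
some $L$ in the setting of \citet{zlj}. Indeed, their eigenfunctions have unit
$L^2$ norm and a common H\"older bound of order at least two, so they are
uniformly bounded and Lipschitz, and their eigenvalues are summable. Condition
(A2) also admits Brownian and fractional Brownian covariances.

In the first two theorems, $K$, $C_1$ and $C_2$ depend only on $(G_0,r,L,d)$,
and
\[
\tau_n(\alpha)=\{\log(4/\alpha)/n\}^{1/2}.
\]

\begin{theorem}\label{thm:sel}
Under Conditions (A1)--(A2), for every $n$ and $\alpha\in(0,1)$,
\[
\Prb(\widehat G>G_0)\leq\alpha .
\]
If $G_0\geq2$ and $\delta^K\Omega_n(\delta)\geq C_1\tau_n(\alpha)$ for some
$\delta>0$, then also
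\[
\Prb(\widehat G<G_0)\leq
4\exp\{-n\,\delta^{2K}\Omega_n(\delta)^2/C_1^2\}\leq\alpha .
\]
\end{theorem}

\begin{theorem}\label{thm:rec}
Under Conditions (A1)--(A2), let $\alpha'\in(0,\alpha]$. With probability at
least $1-\alpha'$, for every $G\leq G_0$ that survives $G_0$ rounds, the list
$\widehat\bth=\widehat\bth^{(G,G_0)}$ satisfies
\[
\cL_n(\widehat\bth):=\frac1n\sum_{i\in I}\sum_{g=1}^{G_0}\pi_{ig}
\dist\{\theta_g(W_i),\widehat\bth(W_i)\}^K\leq C_2\tau_n(\alpha').
\]
\end{theorem}

\begin{theorem}\label{thm:low}
Let $G_0\geq2$ and $0<\omega\leq1/G_0$. Suppose that all designs lie in $\cW$,
the first covariate equals one, and at least a quarter of the subjects are
treated. There are laws $P$ and $Q$ satisfying (A1)--(A2), of orders $G_0-1$
and $G_0$, with the following properties. Their weights are constant, their
subgroups differ only in a constant treatment effect, and
$\underline\Omega_n\{1/(2G_0)\}\geq\omega/4$ under $Q$. Every selector
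$\check G$ satisfies
\[
P(\check G>G_0-1)+Q(\check G<G_0)\geq\tfrac12\exp(-G_0e^Ln\omega^2).
\]
\end{theorem}

By Theorem~\ref{thm:low}, both errors can be at most $\alpha\leq1/8$ only if
$\omega$ is at least a constant multiple of $\tau_n(\alpha)$. This is so even
for a selector that knows the two candidate laws. At fixed separation,
Theorem~\ref{thm:sel} is therefore optimal up to constants for every $r>0$. It
also allows the separation to shrink polynomially. Theorem~\ref{thm:rec} needs
neither separation nor a lower bound on the weights.

For comparison, the tuning conditions of \citet{zlj} charge a subgroup of
weight $\omega=n^{-a}$, $a<1/2$, a penalty of larger order than $\sqrt n$. In
the example of Theorem~\ref{thm:low}, that subgroup carries Kullback--Leibler
information $O(n\omega^2)$. This suggests that their tuning loses subgroups
below $n^{-1/4}$. The comparison is heuristic and is not used below.

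For a fixed population, no separation condition is needed beyond the
requirement that the subgroup number be well defined.

\begin{corollary}\label{cor:fixed}
Let the subjects be independent and identically distributed, let (A1)--(A2)
hold, and take $\alpha=n^{-2}$. In each of the following cases, almost surely
$\widehat G=G_0$ for all large $n$.
\begin{enumerate}[label=(\alph*)]
\item No list in $\Theta^{G_0-1}$, with any gate, gives the true law of $\bm Y$
given $(W,\bm Z)$ on $\{W\in\cW\}$.
\item The gate is logit with $\|\bm\eta_g\|\leq L$, and no list in
$\Theta^{G_0-1}$ with such a gate gives that law. In this case the fits are
restricted to such gates, and the test functions
$\psi\,\I(\bm Z\leq\bm z)$, $\bm z\in\mathbb Q^q$, are added, with the
numerators and denominators of $\bm z$ appended to the label.
\end{enumerate}
\end{corollary}

\begin{corollary}\label{cor:adapt}
Let $b_n\to\infty$. There are integers $L_n$, depending only on $d$ and
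$(b_n)$, such that the selector run with $(r,L)=(1/L_n,L_n)$ has the following
property. For any $(G_0,r_0,L_0,\delta)$ and all large $n$, we have
$\Prb(\widehat G\neq G_0)\leq2\alpha$ whenever (A1)--(A2) and
$\underline\Omega_n(\delta)\geq b_n\tau_n(\alpha)$ hold with the constants
$(r_0,L_0)$.
\end{corollary}

\begin{proposition}\label{prop:fast}
Fix $(\Gmax,r,L,d,\varepsilon,\delta)$. The selector $\widetilde G$ can be
computed with $O(n)$ elementary operations on real numbers. For all large $n$,
we have $\Prb(\widetilde G\neq G_0)\leq n^{-2}$ whenever (A1)--(A2) hold,
$G_0\leq\Gmax$, and $\underline\Omega_n(\delta)\geq n^{-1/2+\varepsilon}$.
\end{proposition}

In the last two statements, the condition on $\underline\Omega_n$ is omitted
when $G_0=1$.

\section{Discussion}\label{sec:disc}

Unknown trajectories, covariance functions and membership probabilities change
the smallest detectable prevalence by at most a constant factor. In addition,
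$\widehat G$ is a finite-sample lower confidence bound for $G_0$, whether or
not the subgroups are separated. These results bear on two questions raised by
\citet{zlj}: nonlinear gating and uncertainty in subgroup selection. Their
membership model can be fitted afterwards at the selected order.

The proofs of Theorems~\ref{thm:sel} and~\ref{thm:rec} use only that the maps
$w\mapsto\theta_g(w)$ are bounded and H\"older, with covariance matrices
bounded away from singularity. They therefore also cover general Gaussian
mixtures of nonparametric regressions in any fixed dimension.

The results have limits. They concern new selectors and say nothing about the
penalized likelihood estimator. The exact rate is attained by a nonconvex
search for which we give no efficient algorithm, and the linear-time variant
loses a factor $n^\varepsilon$. The constants grow rapidly with $G_0$ and
$1/r$, the sequence in Corollary~\ref{cor:adapt} is not explicit, and we report
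no numerical study. The exponent $K$ is not sharp, whereas \citet{gn} obtain
the sharp separation exponent for location mixtures. We also do not improve the
convergence rates or the normal limit of \citet{zlj}. The sharp value of $K$
and the case of non-Gaussian outcomes remain open.

\appendix
\section{Proofs}

Positive constants $c$ and $C$ may change from line to line. From
Section~\ref{app:cell} on, they depend only on $(G_0,r,L,d)$ and on exponents
fixed earlier in the argument. Every $\theta\in\Theta$ is bounded by $C$ on
$\cW$ and varies by at most $Ch^r$ on a cell of side $h$.

\subsection{Two algebraic lemmas}

Let $\E_\xi$ denote expectation under $N(\mu,v)$, where $\xi=(\mu,v)$.

\begin{lemma}\label{lem:stein}
Let $\cK\subset\R\times(0,\infty)$ be a compact rectangle, $k\geq1$, $J\geq0$
and $N_0=2k(2^J-1)$. On $\cK^{J+1}$ define
$F_l(\xi;\xi_1,\ldots,\xi_J)=\E_\xi(\cS_{\xi_1,\ldots,\xi_J}f_l)$. With
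constants depending only on $(\cK,k,J)$ and, in (a) and (b), on $l$:
\begin{enumerate}[label=(\alph*)]
\item $F_l$ is bounded and Lipschitz;
\item $|F_l|\leq C\|\xi-\xi_j\|^k$ for every $j\leq J$;
\item if $0<u\leq1$ and $\|\xi-\xi_j\|\geq u$ for all $j$, then
$\max_{l\leq N_0}|F_l|\geq cu^{2N_0}$.
\end{enumerate}
The nodes need not be distinct.
\end{lemma}

\begin{proof}
By \eqref{eq:rec}, $F_l$ is a polynomial in the nodes with coefficients smooth
in $\xi$. This proves (a). For $J=0$, (c) holds because $f_0>0$, so let
$J\geq1$.

Let $\partial=d/dy$ and let $Q$ be a polynomial. We have
$Q(\partial)(yf)=yQ(\partial)f+Q'(\partial)f$. Combining this with
$\E_\xi\{(y-\mu)f\}=v\E_\xi f'$ gives, for $f$ in the span of the $f_l$,
\[
\E_\xi\{Q(\partial)S_{\xi_j}f\}=\E_\xi\{(U_jQ)(\partial)f\},
\]
where $U_jQ=Q'+\Delta_jQ$ and $\Delta_j(z)=(\mu-\mu_j)+(v-v_j)z$. Therefore
$F_l=\E_\xi\{Q_*(\partial)f_l\}$, where
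$Q_*=U_J^{2^Jk}\cdots U_1^{2k}1$ has degree at most $N_0$.

The block $U_j^{2^jk}$ acts on a polynomial of degree at most $2^jk-2k$. Expand
it into words made of differentiations and multiplications by $\Delta_j$. A
word with $b$ multiplications produces degree at most
$(2^jk-2k)+b-(2^jk-b)=2(b-k)$, so it gives zero when $b<k$. Every coefficient
of $Q_*$ is thus at most $C\|\xi-\xi_j\|^k$ in absolute value. This proves (b).

For $Q=\sum_bQ_bz^b$ and $\lambda\geq1$, put
$|Q|_\lambda=\max_b|Q_b|\lambda^b$. There is $c_0\in(0,1]$ such that
$|\Delta Q|_\lambda\geq c_0|\Delta|_\lambda|Q|_\lambda$ whenever
$\deg\Delta\leq1$ and $\deg Q\leq N_0$. This follows from compactness for
$\lambda=1$, and from rescaling $z$ in general. Also
$|Q'|_\lambda\leq N_0|Q|_\lambda/\lambda$. With $\lambda=2N_0/(c_0u)$, we obtain
$|U_jQ|_\lambda\geq(c_0u/2)|Q|_\lambda$. Iterating,
\[
|Q_*|_1\geq\lambda^{-N_0}|Q_*|_\lambda
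\geq\lambda^{-N_0}(c_0u/2)^{N_0}\geq cu^{2N_0}.
\]
Finally, integration by parts gives
$\E_\xi\{Q(\partial)f\}=\E_\xi(\widetilde Qf)$ for a polynomial $\widetilde Q$
of the same degree as $Q$. For $Q\neq0$ and $f=\widetilde Qe^{-y^2/2}$, this is
positive. So the linear map $Q\mapsto(\E_\xi\{Q(\partial)f_l\})_{l\leq N_0}$ is
injective on polynomials of degree at most $N_0$. It is continuous in $\xi$,
and hence bounded below uniformly on $\cK$. This proves (c).
\end{proof}

\begin{lemma}\label{lem:proj}
Given at most $J$ pairs $(\bm\mu_j,\bm V_j)$, with $\bm\mu_j\in\R^m$ and
$\bm V_j$ symmetric, there is $\bm a\in\{1,\ldots,4J+1\}^m$ such that
$\|(\bm a\tr\bm\mu_j,\bm a\tr\bm V_j\bm a)\|\geq c\|(\bm\mu_j,\bm V_j)\|$ for
all $j$. The constant depends only on $(m,J)$.
\end{lemma}

\begin{proof}
Discard zero pairs and scale the others to norm one. The polynomial
$\prod_j\{(\bm a\tr\bm\mu_j)^2+(\bm a\tr\bm V_j\bm a)^2\}$ in $\bm a$ is
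nonzero and has degree at most $4J$, so it does not vanish on the whole grid.
Thus $\max_{\bm a}\min_j\|(\bm a\tr\bm\mu_j,\bm a\tr\bm V_j\bm a)\|$ is a
positive continuous function on a product of unit spheres.
\end{proof}

\subsection{Comparing two models on one cell}\label{app:cell}

This subsection and the next are deterministic. Fix $G\leq G_0$, $s\leq G_0$,
a pilot $\bar\bth\in\Theta^G$ and a level $\alpha'$, and put
$\tau=\tau_n(\alpha')$. Let $M=(\bth,\pi)$ and $M'=(\bth',\pi')$ be any two
models of order at most $G_0$ that pass the corresponding checks at level
$\alpha'$. For a cell $B$, define
\[
\nu_g(B)=\frac1n\sum_{i\in I_s:\,W_i\in B}\pi_{ig},\qquad
R_K(B)=\frac1n\sum_{i\in I_s:\,W_i\in B}\sum_g\pi_{ig}
\dist\{\theta_g(W_i),\bar\bth(W_i)\}^K .
\]
Primes denote the same quantities for $M'$.

\begin{lemma}\label{lem:cell}
For each integer $K\geq1$ there is $N$, depending only on $(K,G_0,r,L,d)$, with
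the following property. If $0<u\leq1/2$, $B$ has side $h\leq u^N$, and
$w_0\in B$, then for every $g$,
\begin{equation}\label{eq:cell}
\nu_g(B)\leq u^{-N}\Bigl[\frac\tau h+h^r\{R_K(B)+R_K'(B)\}
+\sum_{g':\,\|\theta'_{g'}(w_0)-\theta_g(w_0)\|\leq u}\nu'_{g'}(B)\Bigr].
\end{equation}
\end{lemma}

\begin{proof}
Call the members of $\bth$, $\bth'$ and $\bar\bth$ \emph{curves}. There are at
most $3G_0$ of them. Choose $\bm a$ by Lemma~\ref{lem:proj} for the differences
$\vartheta(w_0)-\theta_g(w_0)$, where $\vartheta$ runs over the curves. If
$\vartheta(w)=(\bm\mu,\bm V)$, write
$\xi_\vartheta(w)=(\bm a\tr\bm\mu,\bm a\tr\bm V\bm a)$. These points lie in a
fixed compact rectangle $\cK\subset\R\times(0,\infty)$. We use
Lemma~\ref{lem:stein} with $k=K+1$, and put $N_1=4k\,2^{3G_0}$.

\emph{Step 1: a gap in scale.} Let $H\geq2$ be a constant chosen below. The
$3G_0$ intervals $(u^{H^{j+1}},u^{H^j}]$, $0\leq j<3G_0$, are disjoint. At most
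$3G_0-1$ of the distances $\|\vartheta(w_0)-\theta_g(w_0)\|$ are nonzero, so
one interval contains none of them. Write it as $(x^H,x]$, and note that
$u^{H^{3G_0}}\leq x\leq u$. Call a curve \emph{near} if its distance is at most
$x^H$, and \emph{far} if it exceeds $x$. The curve $\theta_g$ is near.

\emph{Step 2: a test function.} Take one node for each far curve. For a far
pilot curve, use the varying node $\xi_\vartheta(w)$. For a far curve of $M$ or
$M'$, use the constant node $\xi_\vartheta(w_0)$. Denote the nodes by
$\xi_1(w),\ldots,\xi_J(w)$, and set
\[
\Psi(\bm y,w)=\pm\I(w\in B)\,(\cS_{\xi_1(w),\ldots,\xi_J(w)}f_l)(\bm a\tr\bm y).
\]
Let $F_\vartheta(w)$ be the mean of $\Psi(\cdot,w)$ under $N\{\vartheta(w)\}$.
At $w_0$, all nodes are at least $cx$ from $\xi_{\theta_g}(w_0)$. By
Lemma~\ref{lem:stein}(c), we can choose $l\leq N_1$ and the sign so that
$F_{\theta_g}(w_0)\geq2c_1x^{N_1}$ for a constant $c_1>0$.

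\emph{Step 3: its means.} For a near curve and $w\in B$,
Lemma~\ref{lem:stein}(a) gives
\[
C\geq F_\vartheta(w)\geq2c_1x^{N_1}-C(x^H+h^r)\geq c_1x^{N_1}.
\]
The constants here do not depend on $H$ or $N$. Since $x\leq1/2$, the last
inequality holds once $H$, and then $N$, are large enough.

Now let $\vartheta$ be a far curve of $M$ or $M'$, let $w\in B$, and put
$\rho=\dist\{\vartheta(w),\bar\bth(w)\}$. The constant node of $\vartheta$ is
within $Ch^r$ of $\xi_\vartheta(w)$. If $\rho$ is attained at a far pilot curve,
another node is within $C\rho$. Lemma~\ref{lem:stein}(b) then gives
$|F_\vartheta(w)|\leq C\min(h^r,\rho)^{K+1}\leq Ch^r\rho^K$. If $\rho$ is
attained at a near pilot curve, then $\rho\geq x-x^H-Ch^r\geq x/4$ for large
$N$, while $|F_\vartheta(w)|\leq Ch^r$. In both cases,
$|F_\vartheta(w)|\leq Cx^{-K}h^r\rho^K$.

Write $\E_i$ and $\E_i'$ for means under $M$ and $M'$. Since weights are
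nonnegative,
\begin{align*}
\frac1n\sum_{i\in I_s}\E_i\Psi&\geq c_1x^{N_1}\nu_g(B)-Cx^{-K}h^rR_K(B),\\
\frac1n\sum_{i\in I_s}\E_i'\Psi&\leq
C\sum_{g':\,\theta'_{g'}\text{ near}}\nu'_{g'}(B)+Cx^{-K}h^rR_K'(B).
\end{align*}

\emph{Step 4: the checks.} By \eqref{eq:rec}, $\Psi$ is a linear combination of
at most $C$ functions \eqref{eq:psi}, with coefficients, supremum norms and
degrees bounded by $C$. The constant nodes enter only through the coefficients.
The labels satisfy $\ell(\iota)\leq C\log(2/h)$. Both models satisfy
\eqref{eq:check}, so the two left-hand sides above differ by at most
$C\tau/h$. Rearrange, use $x\geq u^{H^{3G_0}}$, and enlarge $N$ to absorb
constants. This gives \eqref{eq:cell}.
\end{proof}

\subsection{Each refit locates one more subgroup}

A function $\Gamma\geq0$ on cells is \emph{superadditive} if
$\sum_b\Gamma(b)\leq\Gamma(B)$ whenever the cells $b$ partition $B$. The main
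example is the mass left after removing the $j$ locally largest subgroups,
\[
T_j(B)=\min_{|S|\leq j}\sum_{g\notin S}\nu_g(B).
\]
It is superadditive because it is a minimum of additive functions, and
$T_{G_0}=0$. For $z\geq0$,
\begin{equation}\label{eq:absorb}
\nu_g(B)\leq\frac{T_j(B)}{2G_0}+z
\quad\Longrightarrow\quad\nu_g(B)\leq T_{j+1}(B)+2z .
\end{equation}
Indeed, if $g$ is among the $j+1$ largest subgroups in $B$, then
$T_j(B)\leq G_0\nu_g(B)$ and so $\nu_g(B)\leq2z$. Otherwise
$\nu_g(B)\leq T_{j+1}(B)$.

Let $\Gamma$ be superadditive and let $A\geq1$ be an integer. We say that a
list $\bm\vartheta$ of elements of $\Theta$ \emph{tracks $M$ up to $\Gamma$
with exponent $A$} if, for all $u\in(0,1/2]$, all cells $B$ of side
$h\leq u^A$, and all $g$,
\begin{equation}\label{eq:track}
\sup_{w\in B}\dist\{\theta_g(w),\bm\vartheta(w)\}>u
\quad\Longrightarrow\quad\nu_g(B)\leq u^{-A}\Gamma(B)+h^{-A}\tau .
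\end{equation}
The property persists when $A$ increases. Since $h\leq u\leq1/2$, constant
factors and fixed powers of $1/u$ on the right can be absorbed into $A$. Every
list tracks $M$ up to $T_0$ with exponent one.

\begin{lemma}\label{lem:sum}
If $\bar\bth$ tracks $M$ up to $\Gamma$ with exponent $A$, and $K>A(p+A)$, then
\[
R_K(B)\leq C\{\Gamma(B)+h^{-A}\tau\}
\]
for every cell $B$, of any side $h\leq1$. This does not use the checks, and it
also holds with $I$ in place of $I_s$.
\end{lemma}

\begin{proof}
Let $u\in\{1/2,1/4,\ldots\}$. Partition $B$ into cells of side
$\min(h,u^A)\geq hu^A$. There are at most $u^{-Ap}$ of them. Applying
\eqref{eq:track} to each and using superadditivity,
\[
\frac1n\sum_{i\in I_s:\,W_i\in B}\sum_g\pi_{ig}
\I\bigl[\dist\{\theta_g(W_i),\bar\bth(W_i)\}>u\bigr]
\leq G_0u^{-A(p+A)}\{\Gamma(B)+h^{-A}\tau\}.
\]
The distances $\rho$ are bounded, so $\rho^K\leq C\sum_uu^K\I(\rho>u)$.
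Multiply the display by $u^K$ and sum the geometric series.
\end{proof}

\begin{lemma}\label{lem:step}
The following implications hold. In each, the new exponent depends only on the
old one and on $(G_0,r,L,d)$.
\begin{enumerate}[label=(\alph*)]
\item If $\bar\bth$ tracks $M$ up to $\Gamma$, then $\bar\bth$ tracks $M'$ up
to $\Gamma$.
\item If $\bar\bth$ tracks $M$ up to $T_j$, then $\bth'$ tracks $M$ up to
$T_{j+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We show by induction on $j\leq G_0$ that $\bar\bth$ tracks $M'$ up to
$T_j'+\Gamma$. The case $j=0$ is trivial, and the case $j=G_0$ is the claim.
Assume the statement for $j$. By Lemma~\ref{lem:sum}, there are $K$ and $A$
such that, on every cell,
\[
R_K\leq C(\Gamma+h^{-A}\tau),\qquad R_K'\leq C(T_j'+\Gamma+h^{-A}\tau).
\]
Let $B$ have side $h\leq u^{A'}$, with $A'$ large, and suppose that
$\dist\{\theta_g'(w_0),\bar\bth(w_0)\}>u$ for some $w_0\in B$. Apply
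Lemma~\ref{lem:cell} with the two models interchanged and with $u/4$ in place
of $u$. A subgroup of $M$ that appears in the last sum of \eqref{eq:cell} is at
distance at least $3u/4-Ch^r\geq u/2$ from the pilot throughout $B$. That sum
is therefore at most $(2/u)^KR_K(B)$. Hence
\[
\nu_g'(B)\leq Cu^{-N}h^rT_j'(B)+Cu^{-N-K}\{\Gamma(B)+h^{-A}\tau\}.
\]
For $A'$ large, $Cu^{-N}h^r\leq1/(2G_0)$. Then \eqref{eq:absorb}, applied to
$M'$, gives
$\nu_g'(B)\leq T'_{j+1}(B)+u^{-A'}\Gamma(B)+h^{-A'}\tau$ after a further
increase of $A'$. This is the statement for $j+1$.

(b) By (a), the pilot tracks both models up to $T_j$. Lemma~\ref{lem:sum} gives
$R_K+R_K'\leq C(T_j+h^{-A}\tau)$ for some $K$ and $A$. Let $B$ have side
$h\leq u^{A'}$, and suppose that $\dist\{\theta_g(w_0),\bth'(w_0)\}>u$ for some
$w_0\in B$. The last sum in \eqref{eq:cell} is now empty, so
\[
\nu_g(B)\leq Cu^{-N}h^rT_j(B)+Cu^{-N}h^{-A}\tau .
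\]
For $A'$ large, \eqref{eq:absorb} yields
$\nu_g(B)\leq T_{j+1}(B)+h^{-A'}\tau$.
\end{proof}

\subsection{Proofs of the theorems}

We use Hoeffding's inequality in the following form. If at most $n$
independent variables $U_i$ each take values in an interval of length $b$, then
$|n^{-1}\sum_i(U_i-\E U_i)|<b\{x/(2n)\}^{1/2}$ with probability at least
$1-2e^{-x}$.

\begin{proof}[Proof of Theorem~\ref{thm:rec}]
Let $M$ be the true model and put $\tau=\tau_n(\alpha')$. Condition on the fold
assignments and on the responses in the folds before $s$. The pilots of round
$s$ are then fixed, and the responses in fold $s$ keep their laws. So $M$
violates the check labeled $\iota$ at level $\alpha'$ with probability at most
$e^{-\ell(\iota)}\alpha'/2$. By \eqref{eq:kraft}, with probability at least
$1-\alpha'/2$,
\begin{equation}\label{eq:good}
\text{$M$ passes at level $\alpha'$ all checks formed for any order in any round.}
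\end{equation}

Let $\nu_g^{(s)}$ and $\nu_g^I$ be the true masses computed on $I_s$ and on
$I$. Apply Hoeffding's inequality to the fold indicators, and use
\eqref{eq:kraft} with the labels $(g,s,m,j,\bm b)$. With probability at least
$1-\alpha'/2$, for all $g,s\leq G_0$ and all cells,
\begin{equation}\label{eq:balance}
|2^s\nu_g^{(s)}(B)-\nu_g^I(B)|\leq C\tau/h .
\end{equation}
Assume \eqref{eq:good} and \eqref{eq:balance}. The bound \eqref{eq:balance}
extends to the two versions of each $T_j$. Consequently, a list that tracks $M$
up to $T_j$ on $I$ also does so on $I_s$, and conversely, after a fixed
increase of the exponent.

Let $G\leq G_0$ survive $G_0$ rounds. We claim that $\widehat\bth^{(G,s)}$
tracks $M$ up to $T_s$ on $I$ for $0\leq s\leq G_0$. This is trivial for $s=0$.
Suppose that it holds for $s-1$, and transfer it to fold $s$. The model $M'$
fitted in round $s$ passes at level $\alpha$, and hence at level
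$\alpha'\leq\alpha$. By \eqref{eq:good}, so does $M$.
Lemma~\ref{lem:step}(b) shows that $\widehat\bth^{(G,s)}$ tracks $M$ up to
$T_s$ on $I_s$, and therefore on $I$.

At $s=G_0$ we have $T_{G_0}=0$, and the exponent $A$ depends only on
$(G_0,r,L,d)$. Put $K=A(p+A)+1$. Apply Lemma~\ref{lem:sum} on $I$, with
$\Gamma=0$ and the list $\widehat\bth^{(G,G_0)}$, to the $L$ cells of side one.
Summing gives $\cL_n(\widehat\bth^{(G,G_0)})\leq C_2\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sel}]
On the event \eqref{eq:good} with $\alpha'=\alpha$, the true model passes in
every round for order $G_0$. That order is never rejected, which proves the
first bound.

For the second, let $C_1=2C_2$ and define $\alpha'$ by
$C_1\tau_n(\alpha')=\delta^K\Omega_n(\delta)$. Then $\alpha'\leq\alpha$, and
$\alpha'$ equals the stated exponential bound. If $\widehat G<G_0$, some
$G<G_0$ survives $G_0$ rounds. Repeating entries if necessary, we may regard
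$\widehat\bth^{(G,G_0)}$ as a list in $\Theta^{G_0-1}$. Thus
\[
\cL_n(\widehat\bth^{(G,G_0)})\geq\delta^K\Omega_n(\delta)=2C_2\tau_n(\alpha').
\]
By Theorem~\ref{thm:rec}, this has probability at most $\alpha'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Give all subgroups $\sigma^2=1$ and a common covariance function allowed by
$\Theta$. Set the first coordinate of $\bm\beta_{g2}$ to $g/G_0$, and all other
coefficient functions to zero. Let $\varphi_{ig}$ be the density of subject $i$
in subgroup $g$. Define $P$ and $Q$ by the densities
\[
p_i=\frac1{G_0-1}\sum_{g<G_0}\varphi_{ig},\qquad
q_i=(1-\omega)p_i+\omega\varphi_{iG_0}.
\]
Under $Q$ the smallest weight is $\omega$, and the subgroups are $1/G_0$ apart
at every treated subject. This gives the bound on $\underline\Omega_n$.

Let $\bm V_i$ be the common covariance matrix, and let $\bm\Delta_i$ be the
difference between the last two mean vectors. All eigenvalues of $\bm V_i$ are
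at least one, so
\[
\mathrm{KL}(q_i,p_i)\leq\int\frac{(q_i-p_i)^2}{p_i}
\leq\omega^2G_0\int\frac{\varphi_{iG_0}^2}{\varphi_{i,G_0-1}}
=\omega^2G_0\exp(\bm\Delta_i\tr\bm V_i^{-1}\bm\Delta_i)\leq\omega^2G_0e^L .
\]
The Bretagnolle--Huber inequality \citep[Lemma~2.6]{tsybakov} gives
$P(E)+Q(E^c)\geq\frac12\exp\{-\mathrm{KL}(Q,P)\}$ for every event $E$. Take
$E=\{\check G\geq G_0\}$.
\end{proof}

\subsection{Proofs of the remaining statements}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
The argument for \eqref{eq:good} applies in both cases. By the Borel--Cantelli
lemma, almost surely $\widehat G\leq G_0$ for all large $n$. We use the uniform
strong law for bounded functions that depend continuously on a parameter in a
compact metric space.

(a) The function $\cL_n$ converges almost surely, uniformly on
$\Theta^{G_0-1}$, to its expectation $\cL$, which is continuous. Suppose that
$\cL(\bth')=0$. Then, almost surely on $\{W\in\cW\}$, each $\theta_g(W)$ with
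positive weight equals some $\theta'_{g'}(W)$. Assigning its weight to the first
such $g'$ reproduces the true law, contrary to the hypothesis. Thus
$\min\cL>0$. Theorem~\ref{thm:rec} with $\alpha'=n^{-2}$ and the
Borel--Cantelli lemma show that every $G<G_0$ is eventually rejected.

(b) The added test functions with $\bm\gamma=\bm0$ determine the law on
$\{W\in\cW\}$. To see this, let a finite signed measure $\lambda$ on $\R$
annihilate all $f_l$. The Fourier transform of $e^{-y^2/2}\lambda$ is entire
and all its derivatives vanish at zero, so $\lambda=0$. Lines in integer
directions are dense, so these projections determine a finite signed measure on
$\R^m$. Finally, the sets $\{W\in B,\bm Z\leq\bm z\}$ determine finite measures
on $\cW\times\R^q$.

Fix $G<G_0$. Each allowed logit model of order $G$ therefore has a nonzero
population discrepancy for one of these test functions. The models form a
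compact set and the discrepancies are continuous. So there are finitely many
test functions whose largest absolute discrepancy is bounded away from zero
over all the models. The corresponding left-hand sides of \eqref{eq:check} on
fold one converge uniformly to half of these absolute discrepancies, while the
tolerances tend to zero. Hence $G$ is eventually rejected in the first round.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adapt}]
Let $a_j$ be the maximum of $C_1j^K$ over $G_0\leq j$, using the constants of
Theorem~\ref{thm:sel} for $(r,L)=(1/j,j)$. Let $L_n$ be the largest $j\leq n$
with $a_j\leq b_n$, or one if there is none. Then $L_n\to\infty$. Once
$L_n\geq\max(G_0,L_0,1/r_0,1/\delta)$, Condition (A2) holds for the working
class. Since $\underline\Omega_n$ is nondecreasing in $L$, \eqref{eq:omega}
gives
$\delta^K\Omega_n(\delta)\geq L_n^{-K}b_n\tau_n(\alpha)\geq C_1\tau_n(\alpha)$.
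Theorem~\ref{thm:sel} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fast}]
Constants may now depend on all the fixed quantities in the statement. By
\eqref{eq:rec}, the statistics in \eqref{eq:fast} are linear combinations, with
bounded coefficients, of the cell moments
$n^{-1}\sum_{i:W_i\in B}f_l(\bm a\tr\bm Y_i)$, $l\leq3N_*$. One pass through
the data computes these moments. The grid search then costs
$O(h^{-p-2\Gmax})=O(n^\varepsilon)$. By Hoeffding's inequality, with
probability at least $1-n^{-2}$, all the moments are within
$C(\log n/n)^{1/2}$ of their means. We work on this event.

For $G=G_0$, fix $w_0\in B$ and take the grid points nearest to the projected
true parameters at $w_0$. By Lemma~\ref{lem:stein}(b), the statistics in
\eqref{eq:fast} have means of size at most $Ch^{rk}\leq Cn^{-1/2}$. So $G_0$ is
accepted for large $n$.

Suppose that some $G<G_0$ is accepted. Some cell $B$ contributes at least
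$h^p\underline\Omega_n(\delta)/L\geq cn^{-1/2+\varepsilon/2}$ to the sum in
\eqref{eq:omega}. Every true subgroup has at least this mass in $B$, and $B$
contains a design $w_0$ at which the subgroups are $2\delta$ apart. By
Lemma~\ref{lem:proj}, some allowed direction $\bm a$ keeps their projections a
fixed distance apart. Let $\xi_1,\ldots,\xi_G$ satisfy \eqref{eq:fast} for this
$B$ and $\bm a$. One projected true point, say that of subgroup $g$, is a fixed
distance from all of them. Append the other $G_0-1$ projected true points as
nodes $\xi_{G+1},\ldots,\xi_J$.

Apply Lemma~\ref{lem:stein}(a) and (c) to subgroup $g$, and (b) to the others.
Together with the bound on the cell moments, this gives an $l\leq N_*$ such
that, for large $n$,
\[
\Bigl|\frac1n\sum_{i:W_i\in B}(\cS_{\xi_1,\ldots,\xi_J}f_l)(\bm a\tr\bm Y_i)\Bigr|
\geq cn^{-1/2+\varepsilon/2}-Ch^{rk}-C(\log n/n)^{1/2}.
\]
But $\cS_{\xi_1,\ldots,\xi_J}f_l$ is a linear combination, with bounded
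coefficients, of the functions $\cS_{\xi_1,\ldots,\xi_G}f_{l'}$,
$l'\leq2N_*$. By \eqref{eq:fast}, the left-hand side is at most
$Cn^{-1/2}\log n$. This is a contradiction for large $n$.
\end{proof}

\end{document}
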